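# Active Testing of two Gaussian Classes for all Priors at Once

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Two Gaussian classes in $\mathbb R^N$ can be told apart by a decision tree that measures linear features of the signal, and the best tree depends on the prior. We ask how much deeper a single tree must be in order to compete, at every prior, with all trees of depth $M$. At the level of error exponents, the worst-case extra depth is of order $\log\log N$. For arbitrary means and covariances, we build a tree of depth $M+O(\log\log N+\log(1/\varepsilon))$ that attains the error probabilities $(3e_0^{1-\varepsilon},3e_1^{1-\varepsilon})$ whenever some tree of depth $M$ attains $(e_0,e_1)$. Conversely, already for $M=1$, keeping any fixed fraction of the exponents can require $\log_2\log_2N-3$ adaptive features, or $\lfloor N/3\rfloor$ passive ones.**

*Keywords*— **active testing, decision tree, unknown prior, comparison of experiments, discriminant analysis, adaptive linear measurements.**

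## I. Introduction

The measurements of a recognition system are often designed before the frequencies of the classes and the costs of the errors are known. If the whole signal is observed this does no harm, since one only has to move a threshold on the likelihood ratio. If only a few features are observed, the choice of the features is affected too.

For two Gaussian classes, passive feature selection has a long history. With equal means, the useful features are extreme eigenvectors of $\Sigma_0^{-1}\Sigma_1$ [KS67], [DWT22]. With unequal means, Anderson and Bahadur [AB62] found the admissible linear classifiers, whose direction turns as one error is traded for the other. Chen and Kortje [CK24] recently studied projections of higher rank under the Kullback–Leibler criterion.

In *active testing*, each feature is chosen in view of the earlier observations. Gribonval [Gri00] described the greedy mutual information tree when the classes share their covariance or their mean. Related sensing schemes for Gaussian mixtures appear in [DYCS13], [BPX15], [ERC26]. These designs take a prior as input, and it matters: Lemmas 3 and 4 of [Gri00] show that the preferred feature can switch as the probability of a class goes from 0 to 1.

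This suggests a question that we have not found in the literature. *How many extra features does it cost not to know the prior?* The competitors are all trees of a given depth, greedy or not, each tuned to its own prior.

We prove that the cost is of order $\log\log N$. The same order governs adaptive recovery of a nearly 1-sparse vector [IPW11], [PW13], where one has to find one of $N$ locations. Here there are only two hypotheses, both completely known. Our upper bound uses a recursion modeled on that of van Emde Boas [vEB77], and our lower bound uses a geometric adversary.

Section II defines universal trees, and Section III states the theorems. Section IV describes the algorithm and the classes that make it necessary. All proofs are given in the appendix.

## II. Decision Trees and Universality

The signal $X$ has law $\mathcal P_y$ in class $y\in\{0,1\}$. A *question* is a linear feature $x\mapsto\langle g,x\rangle$, with $g\in\mathbb R^N$ arbitrary. A *tree* of depth $M$ asks $M$ questions about one realization of $X$, each chosen as a Borel function of the earlier answers. It is *passive* if its questions are fixed.

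A *rule* guesses the class from the answers, possibly at random. Its error $e_y$ is the probability of a wrong guess in class $y$. A tree $\mathcal T$ *attains* a pair in $[0,\infty)^2$ if one of its rules has errors at most that pair. The attained set is closed and convex, and it is determined by the Bayes errors
$$\mathrm{Err}_p(\mathcal T)=\min\{pe_0+(1-p)e_1\},\qquad 0<p<1 .$$
We use the same notation for any *experiment*, that is, any pair of laws.

*Definition 1:* Let $C\ge1$ and $0<\delta\le1$. A tree is *$(M,C,\delta)$-universal* if it attains $(Ce_0^\delta,Ce_1^\delta)$ whenever some tree of depth $M$ attains $(e_0,e_1)$.

Thus the questions are asked without knowing the prior, and only the final rule depends on it.

*Example 1:* A tree is $(M,C,1)$-universal exactly when its Bayes error, at every prior, is at most $C$ times that of any tree of depth $M$.

*Example 2:* An $(M,1,1)$-universal tree dominates every tree of depth $M$ in the sense of Blackwell [Bla53]. In particular it has at least as much mutual information with the class, at every prior.

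We write $\lg=\log_2$, $|\cdot|$ for the Euclidean norm, and $Q(r)$ for the probability that a standard normal variable exceeds $r$.

## III. Universal Trees for Gaussian Classes

From now on $\mathcal P_y=\mathcal N(\vec\mu_y,\Sigma_y)$, with $\Sigma_y$ invertible.

**Theorem 1:** For any two Gaussian classes in $\mathbb R^N$, any $M\ge1$ and any $0<\varepsilon<1$, there is an $(M,3,1-\varepsilon)$-universal tree of depth at most
$$M+4\lg\lg(2N+2)+\lg(1/\varepsilon)+10. \tag{1}$$

**Theorem 2:** For any $N\ge3$, $C\ge1$ and $0<\delta\le1$, there are two Gaussian classes in $\mathbb R^N$ for which

- every $(1,C,\delta)$-universal tree has depth greater than $\lg\lg N-3$;
- every passive $(1,C,\delta)$-universal tree has depth at least $\lfloor N/3\rfloor$.

For fixed $C\ge3$ and $\delta<1$, the extra depth needed in the worst case over $M$ and the classes is therefore $\Theta(\log\log N)$. For $M=1$, adaptivity reduces the worst-case number of features from order $N$ to order $\log\log N$.

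*Remark 1:* Take $\varepsilon=1/\lg(1/\eta)$ with $\eta<1/2$. Then $3e_y^{1-\varepsilon}\le6\max(e_y,\eta)$. So all errors above $\eta$ are matched within a factor 6, with $O(\log\log N+\log\log(1/\eta))$ extra questions.

After an affine change of variables we may assume
$$\mathcal P_0=\mathcal N(0,I),\qquad \mathcal P_1=\mathcal N(\mu,\Lambda),\qquad\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N),$$
where the $\lambda_k$ are the eigenvalues of $\Sigma_0^{-1}\Sigma_1$. Select the $M$ largest eigenvalues above 1 and the $M$ smallest below 1, or as many as there are. Write $x=(x',x'')$, where $x'$ holds the selected coordinates, and let $\ell(x)$ be the log-likelihood ratio of $x'$. We count the empty set and the whole space as half-spaces.

**Lemma 1:**

(i) The value $\ell(x)$ can be computed with $M+1$ questions.

(ii) Let $\mathcal T'$ have depth $M$, and let $0<p<1$ and $\eta>0$. There is a measurable map $D$, taking countably many half-spaces as values, such that the rule "guess 1 iff $x''\in D(\ell(x))$" has error at most $\mathrm{Err}_p(\mathcal T')+\eta$ at prior $p$. If $\mu''=0$, the two trivial half-spaces suffice.

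*Remark 2:* The growth in Theorem 2 cannot be seen in the two cases treated in [Gri00]. With equal covariances, the matched filter is a sufficient statistic. With equal means, Lemma 1 shows that one extra question is enough.

The half-space in Lemma 1 depends on $p$. To prove Theorem 1 we must imitate all half-spaces at once.

## IV. The Algorithm and a Hard Example

In parts A to C we work with $x''$ and drop the primes. We assume $\mu\ne0$, since otherwise Lemma 1 already gives the theorem.

### A. Pivots

For $w\ge0$ put
$$g_w=(w+\Lambda)^{-1}\mu,\quad x_w=wg_w,\quad r_0(w)=|x_w|,\quad r_1(w)=|\Lambda^{1/2}g_w|.$$
Then $\mu=x_w+\Lambda g_w$. The half-spaces of [AB62] are
$$D_w=\{x:\langle g_w,x-x_w\rangle>0\},$$
and their errors are $Q(r_0(w))$ and $Q(r_1(w))$. As $w$ grows, $r_0$ increases from 0 to $|\mu|$ and $r_1$ decreases to 0.

Set $w_0=0$, and let $w_{j+1}$ be the least $w$ such that
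$$r_0(w)\ge32\,r_0(w_j)\quad\text{and}\quad r_1(w)\le r_1(w_j)/32. \tag{2}$$
When there is no such $w$, set $n=j$ and $w_{n+1}=\infty$. We call $w_1,\dots,w_n$ the *pivots*, and $[w_j,w_{j+1})$ the *$j$-th window*. Let $\rho=\sqrt{1-\varepsilon}$.

**Lemma 2:**

(i) We have $n\le2N+2$. Also $n\le2+\lg(\lambda_{\max}/\lambda_{\min})$.

(ii) For each $j$ there is a set $U_j$ of at most $8/\varepsilon$ parameters with the following property. For every $w$ in the $j$-th window, some $u\in U_j$ satisfies $r_y(u)\ge\rho\,r_y(w)$ for $y=0,1$.

### B. Searching among the pivots

Define the questions
$$f_j(x)=\langle g_{w_j},x\rangle/\langle g_{w_j},\mu\rangle,\qquad1\le j\le n.$$
Since $\langle g_w,\mu\rangle=r_0(w)|g_w|+r_1(w)|\Lambda^{1/2}g_w|$, we have
$$|f_j(x)|\le\frac{|x|}{r_0(w_j)},\qquad|f_j(x)-1|\le\frac{|\Lambda^{-1/2}(x-\mu)|}{r_1(w_j)}. \tag{3}$$
Hence in class $y$ the variable $\xi_j=f_j(X)$ has mean $y$ and standard deviation at most $1/r_y(w_j)$. A late $\xi_j$ far from 0 is strong evidence against class 0. An early $\xi_j$ far from 1 is strong evidence against class 1. We look for an index that has both kinds of evidence.

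*Definition 2:* An integer $k\in\{0,\dots,n\}$ is a *cut* of $\xi\in\mathbb R^n$ if
$$\Big(k=0\ \text{ or }\ \sum_{i\ge k}|\xi_i|\ge\tfrac14\Big)\quad\text{and}\quad\Big(k=n\ \text{ or }\ \sum_{i\le k+1}|\xi_i-1|\ge\tfrac14\Big).$$

Bisection finds a cut with about $\lg n$ questions. Sums of coordinates do much better.

**Lemma 3:** Let $n\ge2$. A cut of any real vector of length at most $n$ can be found by adaptively asking at most $4\lg\lg n+3$ sums of its coordinates.

### C. The universal tree

1. Compute $\ell$ as in Lemma 1.
2. Find a cut $k$ of $(\xi_1,\dots,\xi_n)$ as in Lemma 3. Each sum is one question.
3. List $U_{k-1}\cup U_k\cup U_{k+1}$ as $u_1<\dots<u_s$, omitting undefined sets.
4. By bisection, find $h\in\{0,\dots,s\}$ such that $X\in D_{u_h}$ unless $h=0$, and $X\notin D_{u_{h+1}}$ unless $h=s$.

Step 4 uses at most $\lceil\lg(24/\varepsilon+1)\rceil\le\lg(1/\varepsilon)+6$ questions. The total depth is therefore at most (1).

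### D. A hard pair of classes

Choose $s_1\ge100$ with $\delta s_1^6\ge8$, and put $s_{i+1}=s_i^4$. For a small $\sigma>0$, let the $N$ coordinates be independent, with
$$X_i\sim\mathcal N(0,\sigma^2/s_i^2)\ \text{ in class }0,\qquad X_i\sim\mathcal N(1,\sigma^2s_i^2)\ \text{ in class }1. \tag{4}$$
Each coordinate offers a very different balance between the two errors. Put $\mathbf 1=(1,\dots,1)$ and
$$\|x\|_0^2=\sum s_i^2x_i^2,\qquad\|x\|_1^2=\sum x_i^2/s_i^2 .$$
The density of class $y$ is proportional to $\exp(-\|x-y\mathbf1\|_y^2/2\sigma^2)$.

*Definition 3:* A *chain* of length $n$ consists of points $b_1,\dots,b_n$ and terms $S_0<\dots<S_n$ of $(s_i)_{i\le N}$ such that
$$\|b_i\|_0\le S_i,\qquad\|b_i-\mathbf1\|_1\le1/S_{i-1}. \tag{5}$$

Whatever the question, some answer preserves about the square root of the length of a chain.

**Lemma 4:** Let an affine subspace $F$ contain a chain of length $17m^2$, with $m\ge2$, and let $g$ be a linear form. For some $z$, the set $F\cap\{g=z\}$ contains a chain of length $m$ that satisfies (5) with both right sides halved.

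## V. Conclusion

One tree can serve all priors, with an arbitrarily small loss in the error exponents, at an extra depth of order $\log\log N$. No smaller order is possible in general.

The classes (4) are extremely ill conditioned, and some ill conditioning is unavoidable. By Lemma 2, the number $2N+2$ in (1) can be replaced by $2+\lg(\lambda_{\max}/\lambda_{\min})$.

We have not determined the best constant in front of $\lg\lg N$, which lies between 1 and 4. Theorem 2 also covers $\delta=1$, but we do not know whether $O(\log\log N)$ extra questions suffice in that case.

## Appendix

We first prove two auxiliary lemmas, which lead to Lemma 1. We then treat the upper bound and the lower bound in turn.

### I. A bound on all trees of depth $M$

For an experiment with densities $p_0,p_1$, put
$$H(\alpha)=\int p_0^{1-\alpha}p_1^\alpha\quad(0<\alpha<1),\qquad E(t)=\int\min(e^tp_0,p_1).$$
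By Fubini's theorem,
$$\int_{\mathbb R}e^{-(1-\alpha)t}E(t)\,dt=\frac{H(\alpha)}{\alpha(1-\alpha)}. \tag{6}$$
So the Hellinger transform $H$ determines all Bayes errors. See [LC86] for these transforms and for Poisson experiments.

For every finite positive measure $\nu$ with compact support in $(0,\infty)$, there is an experiment $\mathcal E(\nu)$ with
$$\log H_\nu(\alpha)=-\frac{\alpha(1-\alpha)}2\int\frac{\nu(d\lambda)}{\alpha+(1-\alpha)\lambda}. \tag{7}$$
To build it, observe in class $y$ a variable $\mathcal N(y\sqrt{\nu\{1\}},1)$ and an independent Poisson process on $\{\lambda\ne1,\ s>0\}$. The process has intensity $q_y\,ds\,\nu(d\lambda)$, where
$$q_0=\frac{\lambda e^{-\lambda s}}{2(\lambda-1)^2},\qquad q_1=\frac{\lambda e^{-s}}{2(\lambda-1)^2}.$$
It contributes $\iint(q_0^{1-\alpha}q_1^\alpha-(1-\alpha)q_0-\alpha q_1)\,ds\,d\nu$ to $\log H$, and integration in $s$ gives (7). Adding measures corresponds to observing independent experiments.

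For $\mathcal N(0,1)$ against $\mathcal N(m,\lambda)$,
$$\log H=-\frac{\alpha(1-\alpha)m^2}{2(\alpha+(1-\alpha)\lambda)}+\frac12\log\frac{\lambda^{1-\alpha}}{\alpha+(1-\alpha)\lambda}.$$
The last term vanishes at $\lambda=1$, and its derivative in $\lambda$ is $-\frac{\alpha(1-\alpha)(\lambda-1)}{2\lambda(\alpha+(1-\alpha)\lambda)}$. Hence our Gaussian pair satisfies (7) with
$$\nu=\sum_k\mu_k^2\delta_{\lambda_k}+c(\lambda)\frac{|\lambda-1|}\lambda\,d\lambda. \tag{8}$$
Here $c(\lambda)$ counts the $\lambda_k>\lambda$ when $\lambda>1$, and the $\lambda_k<\lambda$ when $\lambda<1$. Put
$$\tau=(c(\lambda)-M)_+\frac{|\lambda-1|}\lambda\,d\lambda .$$

**Lemma 5:** Every tree $\mathcal T'$ of depth $M$ satisfies $\mathrm{Err}_p(\mathcal T')\ge\mathrm{Err}_p(\mathcal E(\nu-\tau))$ for all $p$.

*Proof.* If $M\ge N$, then $\tau=0$ and the claim is clear. Otherwise we may assume that the questions on each branch are linearly independent, since replacing a redundant question can only help.

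Given the answers $z$, the signal is Gaussian in both classes, on the same affine subspace of codimension $M$. Its two precision forms are the restrictions of $I$ and $\Lambda^{-1}$ to the direction $W$ of that subspace. Let $\nu_z$ and $c_z$ be the objects in (8) for this conditional pair.

For $\lambda>1$, the span of the axes with $\lambda_k>\lambda$ meets $W$ in dimension at least $c(\lambda)-M$. Nonzero vectors there satisfy $\langle v,\Lambda^{-1}v\rangle<|v|^2/\lambda$. The minimax principle gives $c_z(\lambda)\ge c(\lambda)-M$, and the case $\lambda<1$ is symmetric. Thus $\nu_z\ge\tau$.

Let $p_y(z)$ be the density of the answers. We have $H_\nu=\int p_0^{1-\alpha}p_1^\alpha H_{\nu_z}\,dz$. Division by $H_\tau$ gives
$$H_{\nu-\tau}(\alpha)=\int p_0(z)^{1-\alpha}p_1(z)^\alpha H_{\nu_z-\tau}(\alpha)\,dz.$$
The right side is the transform of the experiment that runs $\mathcal T'$ and then observes $\mathcal E(\nu_z-\tau)$. By (6), that experiment has the same Bayes errors as $\mathcal E(\nu-\tau)$. These are at most those of $\mathcal T'$. □

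### II. Half-spaces and the mean term

**Lemma 6:** Let $\nu=\sum\mu_k^2\delta_{\lambda_k}$. At every prior $p$, the infimum of the errors of half-spaces for $\mathcal N(0,I)$ against $\mathcal N(\mu,\Lambda)$ is at most $\mathrm{Err}_p(\mathcal E(\nu))$.

*Proof.* If $\mu=0$, the trivial half-spaces suffice. Otherwise put
$$B(w)=\frac12\sum_k\frac{\mu_k^2w}{w+\lambda_k}.$$
For $a,b>0$, let $\theta(a,b)\in[0,\pi]$ be the least value of $|\arg w|$ over the complex roots of
$$a+bw=B(w). \tag{9}$$
The function $\theta$ is continuous. We first show that $\mathcal E(\nu)$ satisfies
$$E(t)=\frac1\pi\int_{\max(0,-t)}^\infty e^{-b}\,\theta(b+t,b)\,db. \tag{10}$$
For $\Lambda=I$ and $t=0$ this amounts to Craig's formula for $Q$ [Cra91]. The inversion in Step 1 is a device familiar from free convolution [Bia97].

*Step 1.* We claim that for all $v,L>0$,
$$\int_0^L\theta\big(a,(L-a)/v\big)\,da=\pi(L-B(v))_+. \tag{11}$$
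Rescaling $w$ and the $\lambda_k$, we may take $v=1$. If $L\le B(1)$, then (9) has a root in $(0,1]$ and both sides vanish.

Let $\kappa=L-B(1)>0$, and substitute $w=1+1/\zeta$. The equation $a+(L-a)w=B(w)$ becomes
$$a=\Gamma(\zeta):=\frac{Lw-B(w)}{w-1}=\beta+\kappa\zeta+\sum_k\frac{\gamma_k}{\zeta-\zeta_k}.$$
Here $\beta$ is real, $\zeta_k=-1/(1+\lambda_k)\in(-1,0)$, and $\gamma_k=\mu_k^2\lambda_k/(2(1+\lambda_k)^3)$. We merge equal poles and drop zero terms. Note that $\Gamma(0)=L$ and $\Gamma(-1)=0$.

For $\operatorname{Im}a>0$, no root $\zeta$ is real. As $a\to i\infty$ along the imaginary axis, one root is asymptotic to $a/\kappa$. The others are $\zeta_k+(\gamma_k+o(1))/a$, and they lie below the real axis. So for every $a$ in the upper half-plane, exactly one root $\zeta(a)$ lies in the upper half-plane, and it is analytic in $a$.

The function $\psi(a)=-\arg(1+1/\zeta(a))$ is harmonic with values in $(0,\pi)$, and $s\psi(is)\to\kappa$ as $s\to\infty$. The Poisson formula gives
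$$\int_{\mathbb R}\psi(a+i0)\,da=\pi\kappa.$$

Now take $a$ real, different from $0$, $L$ and the critical values of $\Gamma$. All roots are simple. Therefore $\zeta(a+i0)$ is the unique root that either lies in the upper half-plane or is real with $\Gamma'>0$. There are three cases.

- Some root $w$ is positive. Then some real root $\zeta$ lies outside $[-1,0]$, and the outermost one on that side has $\Gamma'>0$. So $\psi=0$. By the intermediate value theorem, this case includes all $a\notin[0,L]$.
- Some root is not real. Then the conjugate pair is unique, no root $w$ is positive, and $\psi=\theta$.
- All roots $w$ are negative. Then $\psi=\pi$.

Thus $\psi(a+i0)$ equals $\theta(a,L-a)$ almost everywhere on $(0,L)$ and vanishes outside. This proves (11).

*Step 2.* Take $v=\alpha/(1-\alpha)$, so that $H_\nu(\alpha)=e^{-(1-\alpha)B(v)}$. Multiply (11) by $e^{-(1-\alpha)L}/v$ and integrate in $L$:
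$$\frac1\pi\iint_{a,b>0}e^{-(1-\alpha)a-\alpha b}\,\theta(a,b)\,da\,db=\frac{H_\nu(\alpha)}{\alpha(1-\alpha)}.$$
By (6), the two sides of (10) have the same Laplace transform. Both are continuous in $t$, so (10) holds.

*Step 3.* Fix $t$. Call $d>0$ *feasible* if some half-space has errors at most $Q(d/2+t/d)$ and $Q(d/2-t/d)$. These are the errors that minimize $e^te_0+e_1$ for $\mathcal N(0,1)$ against $\mathcal N(d,1)$. Call that minimum $E_d(t)$.

For this last pair, (9) reads $bw^2+(a+b-d^2/2)w+a=0$. Its angle $\theta_d(a,b)$ is therefore the least $\theta\in[0,\pi]$ with
$$2(a+b+2\sqrt{ab}\cos\theta)\le d^2,$$
or $\pi$ if there is none.

Suppose that $a-b=t$ and $\theta=\theta(a,b)<\pi$. We claim that $d=(2(a+b+2\sqrt{ab}\cos\theta))^{1/2}$ is feasible. Choose angles with
$$\theta_0+\theta_1=\theta,\qquad\sqrt{2a}\,e^{i\theta_0}+\sqrt{2b}\,e^{-i\theta_1}=d .$$
Put $r_0=\sqrt{2a}\cos\theta_0$ and $r_1=\sqrt{2b}\cos\theta_1$. Then $r_0+r_1=d$ and $r_0^2-r_1^2=2t$, so $r_0=d/2+t/d$ and $r_1=d/2-t/d$. It suffices to find $g\ne0$ with
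$$r_0|g|+r_1|\Lambda^{1/2}g|\le\langle g,\mu\rangle, \tag{12}$$
because the half-space $\{\langle g,x\rangle>r_0|g|\}$ then has the required errors.

Let $w$ be a root of (9) with argument $\theta$, and put $g_k=\mu_k/|w+\lambda_k|$.

If $\theta=0$, then $r_0^2/w+r_1^2$, $\;w|g|^2+|\Lambda^{1/2}g|^2$ and $\langle g,\mu\rangle$ all equal $2B(w)/w$. So (12) is the Cauchy–Schwarz inequality.

If $\theta>0$, use $w/(w+\lambda)=(|w|^2+\lambda w)/|w+\lambda|^2$. Since $1$ and $w$ are independent over $\mathbb R$, equation (9) gives $2a=|w|^2|g|^2$ and $2b=|\Lambda^{1/2}g|^2$. Hence
$$\langle g,\mu\rangle=\sum g_k^2|w+\lambda_k|\ge\sum g_k^2\operatorname{Re}\big(e^{-i\theta_1}(w+\lambda_k)\big)=r_0|g|+r_1|\Lambda^{1/2}g|.$$
The claim follows.

If no $d$ is feasible, then $\theta=\pi$ throughout (10), and $E(t)=\min(e^t,1)$ is reached by a trivial half-space. Otherwise let $d_*$ be the supremum of the feasible values. It is finite because the two classes are not mutually singular. The claim gives $\theta\ge\theta_{d_*}$ on the line $a-b=t$. Applying (10) to both experiments gives $E(t)\ge E_{d_*}(t)$. Finally, the infimum of $e^te_0+e_1$ over half-spaces is at most $E_{d_*}(t)$, by continuity in $d$. □

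### III. Proof of Lemma 1

The quadratic part of $2\ell$ is $\sum a_kx_k^2$ over the selected coordinates, with $a_k=1-1/\lambda_k$. Pair as many positive coefficients $a_i$ as possible with negative ones $a_j$, and write
$$a_ix_i^2+a_jx_j^2=\big(\sqrt{a_i}\,x_i+\sqrt{|a_j|}\,x_j\big)\big(\sqrt{a_i}\,x_i-\sqrt{|a_j|}\,x_j\big).$$
Ask the first factor of each pair, and each unpaired coordinate. This takes at most $M$ questions. Given the answers, $\ell$ is a known affine function of $x$, so one more question determines it. This proves (i).

The measure $\nu-\tau$ is the sum of the measure (8) of $X'$ and the atomic part $\nu''$ of the measure of $X''$. By Lemma 5, $\mathrm{Err}_p(\mathcal T')$ is at least the Bayes error of observing $X'$ and, independently, $\mathcal E(\nu'')$.

Condition on $X'$. The posterior is a function of $\ell$, and we apply Lemma 6 to $X''$ at this posterior. Enumerate the half-spaces with rational coefficients, trivial ones first, and let $D(\ell)$ be the first whose error is within $\eta$ of the bound of Lemma 6 or below it. This proves (ii). If $\mu''=0$, then $\mathcal E(\nu'')$ carries no information and a trivial half-space reaches the bound. □

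### IV. Proof of Lemmas 2 and 3

*Proof of Lemma 2.* Since $|\Lambda^{-1/2}(x_w-\mu)|=r_1(w)$, relations (2) and (3) give
$$|f_i(x_{w_j})-1_{\{i<j\}}|\le32^{-|i-j|}\qquad(i\ne j).$$
Suppose there are $2m+1$ pivots or more. The matrix with entries $f_{2i}(x_{w_{2j+1}}-x_{w_{2j-1}})$, for $1\le i,j\le m$, differs from the identity by a matrix whose absolute row sums are at most $4/31$. It is therefore invertible, and $m\le N$. Hence $n\le2N+2$.

Next, $r_0(w)/w$ decreases, so $w_{j+1}\ge32w_j$. We have $r_1(w)\ge r_1(0)/2$ for $w\le\lambda_{\min}$, and $r_0(w)\ge|\mu|/2$ for $w\ge\lambda_{\max}$. For $n\ge2$ this forces $\lambda_{\min}<w_1\le w_{n-1}<\lambda_{\max}$, which gives the second bound.

By monotonicity, one of the two conditions in (2) fails on the whole $j$-th window. Let $L=\lceil\log32/\log(1/\rho)\rceil\le8/\varepsilon$.

- If the first fails, let $U_j$ consist of the points where $r_0=\rho^{-i}r_0(w_j)$, for $0\le i<L$. Given $w$, take the largest $u\le w$ in $U_j$.
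- Otherwise, let $U_j$ consist of the points where $r_1=\rho^ir_1(w_j)$, for $1\le i\le L$. Given $w$, take the smallest $u\ge w$ in $U_j$.

In both cases $r_y(u)\ge\rho\,r_y(w)$ for $y=0,1$. □

*Proof of Lemma 3.* Extend every vector by a 1 at index 0 and a 0 after its last index. Definition 2 gives the following fact.

$(*)$ If $l<r$, $\xi_l>1/2\ge\xi_r$, and $k$ is a cut of $(\xi_{l+1},\dots,\xi_{r-1})$, then $l+k$ is a cut of $\xi$.

The empty vector has the cut 0. For length at most 3, read all coordinates and apply $(*)$ with $r=l+1$.

For length $n\ge4$, let $m=\lfloor\sqrt n\rfloor+1$ and $q=\lfloor n/m\rfloor$, and put $\eta_i=\xi_{im}$ for $1\le i\le q$. Ask $z=\eta_1+\dots+\eta_q$, and let $Z$ be an element of $\{0,\dots,q\}$ nearest to $z$. Then read $\eta_Z$ and $\eta_{Z+1}$.

*Case 1: $\eta_Z>1/2\ge\eta_{Z+1}$.* Apply $(*)$ with $l=Zm$ and $r=\min((Z+1)m,n+1)$, and recurse on at most $\sqrt n$ coordinates.

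*Case 2: $\eta_Z\le1/2$ or $\eta_{Z+1}>1/2$.* Apply $(*)$ to $\eta$, with $(l,r)=(0,Z)$ or $(Z+1,q+1)$ respectively. Recursion on fewer than $\sqrt n$ coordinates gives a cut $J\ne Z$ of $\eta$. By the choice of $Z$, we have $|z-J|\ge1/2$. Ask $u=\eta_1+\dots+\eta_J$.

- If $|u-J|\ge1/4$, then $J\ge1$ and $\sum_{i\le J}|\eta_i-1|\ge1/4$. Since $J$ is a cut, also $\sum_{i\ge J}|\eta_i|\ge1/4$. So $Jm$ is a cut of $\xi$.
- Otherwise $|z-u|>1/4$, so $J<q$ and $\sum_{i>J}|\eta_i|\ge1/4$. Since $J$ is a cut, also $\sum_{i\le J+1}|\eta_i-1|\ge1/4$. So $(J+1)m$ is a cut of $\xi$.

Each case uses at most four questions and one recursive call of length at most $\lfloor\sqrt n\rfloor$. Induction gives the bound. □

### V. Proof of Theorem 1

We need two bounds on $Q$. For $r>0$,
$$Q(\rho r)\le Q(r)^{\rho^2},\qquad Q(tr)\le Q(r)e^{-(t^2-1)r^2/2}\quad(t\ge1). \tag{13}$$
The second holds because $Q(r)e^{r^2/2}$ decreases. For the first, put $\chi=-\log Q$. The usual Mills ratio bound gives $r\chi'\le r^2+1\le r^2+2\log2\le2\chi$. So $\chi(r)/r^2$ decreases.

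*Step 1: unions of half-spaces.* Let $U=\bigcup_jU_j$. For $u\in U$ we claim that
$$\mathcal P_0\Big(\bigcup_{v\in U,\,v\ge u}D_v\Big)\le2Q(r_0(u)),\qquad\mathcal P_1\Big(\bigcup_{v\in U,\,v\le u}D_v^c\Big)\le2Q(r_1(u)). \tag{14}$$
Slepian's inequality [Sle62] states the following. If two centered Gaussian vectors have equal variances and the first has larger covariances, then the first is at least as likely to stay below any given thresholds.

The event $X\in D_v$ is $\langle x_v,X\rangle>|x_v|^2$. Each coordinate of $x_v$ keeps its sign and grows in modulus with $v$, so $\langle x_v,x_{v'}\rangle\ge\min(|x_v|^2,|x_{v'}|^2)$. We may therefore compare with a Brownian motion $W$ at the times $|x_v|^2$. With $r=r_0(u)$, time inversion and reflection bound the first probability by
$$\mathbb P(\exists s\ge r^2:W_s>s)=\mathbb P\Big(\max_{s\le1/r^2}W_s>1\Big)=2Q(r).$$
In class 1, write $X=\mu-\Lambda^{1/2}G$ with $G$ standard normal. The event $X\notin D_v$ is $\langle\Lambda^{1/2}g_v,G\rangle\ge|\Lambda^{1/2}g_v|^2$, and the same argument applies as $v$ decreases.

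*Step 2: imitating one half-space.* Let a half-space have errors $(e_0,e_1)$. We find a rule, based on steps 2 to 4 of the tree, whose errors are at most $3e_y^{1-\varepsilon}$.

If some $e_y\ge1/3$, a constant rule does this. Otherwise $e_y=Q(t_y)$ with $t_y>0.4$, and the normal $g$ of the half-space satisfies
$$t_0|g|+t_1|\Lambda^{1/2}g|=\langle g,\mu\rangle .$$
In particular $t_0<|\mu|$, so there is $w$ with $r_0(w)=t_0$. From $\mu=x_w+\Lambda g_w$ we get $\langle g,\mu\rangle\le r_0(w)|g|+r_1(w)|\Lambda^{1/2}g|$. Hence $r_1(w)\ge t_1$.

Let $w$ lie in the $j$-th window, and take $u\in U_j$ from Lemma 2. The rule is:

- if $k\ge j+2$, guess 1;
- if $k\le j-2$, guess 0;
- otherwise $u$ is some $u_i$ of the list, and we guess 1 iff $h\ge i$.

If $k\ge j+2$, then $\sum_{i\ge j+2}|\xi_i|\ge1/4$. So $|\xi_{j+1+m}|\ge2^{-m}/4$ for some $m\ge1$. In class 0 this variable is centered, with standard deviation at most $32^{-m}/t_0$. By (13) and $t_0>0.4$,
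$$\mathcal P_0(k\ge j+2)\le\sum_{m\ge1}2Q(16^mt_0/4)\le2e_0\sum_{m\ge1}\exp\big(-0.08\,(16^{2m-1}-1)\big)\le e_0.$$
Likewise, $k\le j-2$ forces $|\xi_{j-m}-1|\ge2^{-m}/4$ for some $m\ge1$. In class 1 the standard deviation is at most $32^{-m}/t_1$, so $\mathcal P_1(k\le j-2)\le e_1$.

In the third case, a guess of 1 implies the first event in (14), and a guess of 0 implies the second. The total error in class $y$ is thus at most
$$e_y+2Q(\rho t_y)\le3e_y^{1-\varepsilon}.$$

*Step 3: imitating any tree.* Let $K$ be the set of pairs $(e_0,e_1)$ such that our tree attains $(3e_0^{1-\varepsilon},3e_1^{1-\varepsilon})$. It is closed and stable under increasing a coordinate. It is also convex, because $s\mapsto s^{1-\varepsilon}$ is concave.

Take a rule from Lemma 1(ii), and replace each $D(\ell)$ by its imitation from Step 2. In both classes $\ell$ is independent of $X''$. Jensen's inequality then shows that the error pair of the original rule lies in $K$. Therefore
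$$\inf_K\big(pe_0+(1-p)e_1\big)\le\mathrm{Err}_p(\mathcal T')$$
for every $p$ and every $\mathcal T'$ of depth $M$. By separation of convex sets, $K$ contains every pair attained by $\mathcal T'$. □

### VI. Proof of Lemma 4

We use $S_0\ge100$ and $S_{i+1}\ge S_i^4$ throughout. Put $v_i=g(b_i-b_1)$. Call an index $i$ *steep* if
$$|v_i|\le S_{i-2}|v_{i+1}-v_i|.$$
Split $2,\dots,16m^2+1$ into $4m$ groups of $4m$ consecutive indices. All these indices are at most $17m^2-2$. We shall find $4m$ of them, and points $b_i'\in F$ with a common value of $g$, such that
$$\|b_i'\|_0\le S_{i+2}/2,\qquad\|b_i'-\mathbf1\|_1\le1/(2S_{i-2}). \tag{15}$$

*Case 1: every group contains a steep index.* For steep $i$ there is $t$ with $|t|\le S_{i-2}$ such that $b_i'=b_i+t(b_{i+1}-b_i)$ satisfies $g(b_i')=g(b_1)$. By (5),
$$\|b_i'\|_0\le3S_{i-2}S_{i+1},\qquad\|b_i'-\mathbf1\|_1\le3S_{i-2}/S_{i-1}.$$
These bounds imply (15).

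*Case 2: some group contains no steep index.* Let $q$ be its last index. Within the group, $|v_{i+1}-v_i|<|v_i|/S_{i-2}$. Hence $v_q=(1+t)v_i$, where
$$|t|\le\prod_{l=i}^{q-1}(1+1/S_{l-2})-1\le2/S_{i-2}.$$
The point $b_i'=b_i+t(b_i-b_1)$ satisfies $g(b_i')=g(b_q)$, and
$$\|b_i'\|_0\le2S_i,\qquad\|b_i'-\mathbf1\|_1\le\frac2{S_{i-1}}+\frac2{S_{i-2}S_0}.$$
Again (15) follows.

In either case keep every fourth index. This leaves $i_1<\dots<i_m$ with gaps at least 4. The points $b'_{i_l}$, with scales $S_0'=S_{i_1-2}$ and $S_l'=S_{i_l+2}$, form the required chain. □

### VII. Proof of Theorem 2

Consider the classes (4) with $\sigma\le1/3$, and a tree of depth $k<N$. Replace redundant questions and apply Gram–Schmidt along each branch. The questions then have the form $\langle u_m,x\rangle_0$, with $u_1,\dots,u_k$ orthonormal for the inner product of $\|\cdot\|_0$.

Let $F_z$ be the affine subspace of signals with answers $z\in\mathbb R^k$. For $2\le j\le N-1$, let $G_j$ be the Borel set of $z$ for which $F_z$ meets both
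$$\{\|x\|_0\le s_{j-1}\}\qquad\text{and}\qquad\{\|x-\mathbf1\|_1\le1/s_{j+1}\}. \tag{16}$$

*Step 1: for a universal tree, every $G_j$ has small volume.* By the chain rule, the density of the answers at $z$ is the same as if the questions on that branch had been fixed in advance. Those fixed questions have covariance at most $\sigma^2s_N^4I$ in both classes. Therefore
$$p_y(z)\ge s_N^{-2k}\exp\Big(-\min_{x\in F_z}\|x-y\mathbf1\|_y^2/2\sigma^2\Big).$$
Averaged over $G_j$ with Lebesgue measure, any rule makes one of the two guesses at least half the time. So, with $\gamma=s_N^{-2N}\operatorname{vol}(G_j)/2$, its errors satisfy
$$e_0\ge\gamma\exp\Big(-\frac{s_{j-1}^2}{2\sigma^2}\Big)\quad\text{or}\quad e_1\ge\gamma\exp\Big(-\frac1{2\sigma^2s_{j+1}^2}\Big). \tag{17}$$

The one-question rule "guess 1 iff $X_j>1/2$" has errors at most $\exp(-s_j^2/8\sigma^2)$ and $\exp(-1/(8\sigma^2s_j^2))$. Since $\delta s_1^6\ge8$, a $(1,C,\delta)$-universal tree has a rule with
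$$e_0\le C\exp\Big(-\frac{s_{j-1}^2}{\sigma^2}\Big)\quad\text{and}\quad e_1\le C\exp\Big(-\frac1{\sigma^2s_{j+1}^2}\Big).$$
Comparison with (17) gives, for every $j$,
$$\operatorname{vol}(G_j)\le2Cs_N^{2N}\exp\Big(-\frac1{2\sigma^2s_N^2}\Big). \tag{18}$$

We now show that, if the tree is too shallow, some $G_j$ has volume at least a positive constant depending only on $N$ and $s_1$. A single small $\sigma$ then contradicts (18) for all such trees.

*Step 2: adaptive trees.* Put $n_i=68^{2^i}/17$, so that $n_0=4$ and $n_{i+1}=17n_i^2$. Suppose $k\le\lg\lg N-3$. Then $N\ge256^{2^k}>n_k$.

The whole space contains a chain of length $N-1\ge n_k$. Indeed, take $S_i=s_{i+1}$, and let $b_i$ consist of $i$ ones followed by zeros.

Suppose that, before question $m$, the signals consistent with the answers contain a chain of length $n_{k-m+1}$. Lemma 4 gives an answer that leaves a chain of length $n_{k-m}$, with a factor 2 to spare. Translating this chain by $\eta u_m$ changes the $m$-th answer by $\eta$ and preserves the earlier answers. Since $\|u_m\|_1\le\|u_m\|_0=1$, the translate is still a chain whenever $|\eta|\le1/(2s_N)$.

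So at each step an interval of answers of length $1/s_N$ lets the process continue. At the end, $F_z$ contains a chain of length 4. Its points $b_1$ and $b_4$ show that $z\in G_j$, where $s_j=S_2$. By Fubini's theorem, $\bigcup_jG_j$ has volume at least $s_N^{-k}$. Hence some $G_j$ has volume at least $s_N^{-N}/N$.

*Step 3: passive trees.* Suppose that the questions are fixed and $k<\lfloor N/3\rfloor$. Halve the radii of the two ellipsoids in (16). If, for some $j$, their images in $\mathbb R^k$ meet, then the translation argument shows that $G_j$ contains a ball of radius $1/(2s_N)$, and we are done.

Otherwise, for each $j$, a linear form $\varphi_j$ in the span of the questions strictly separates the two halved ellipsoids. Normalize it by $\varphi_j(\mathbf1)=1$. By central symmetry, $|\varphi_j|<1$ on the first ellipsoid and $|\varphi_j-1|<1$ on the second. Its coefficients therefore satisfy
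$$|\varphi_{j,i}|\le2\min(s_i/s_{j-1},\ s_{j+1}/s_i).$$
It follows that $\sum_{|i-j|\ge2}|\varphi_{j,i}|<1/2$, while $\sum_i\varphi_{j,i}=1$. The matrix with entries
$$\sum_{i=3m-2}^{3m}\varphi_{3l-1,i},\qquad1\le l,m\le\lfloor N/3\rfloor,$$
is thus strictly diagonally dominant, hence invertible. The questions then span a space of dimension at least $\lfloor N/3\rfloor$, a contradiction. □
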